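# WHEN THE FEASIBILITY RESIDUAL CERTIFIES STATIONARITY IN THREE-BLOCK BREGMAN-TYPE PEACEMAN–RACHFORD SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Lan stop their three-block Bregman-type Peaceman–Rachford method once the linear constraint is nearly satisfied. We ask whether this residual can certify stationarity. Suppose that the last block and the coupling term are smooth, the last constraint matrix is invertible, the other two are injective, and the kernels are sufficiently strongly convex. Suppose also that the intermediate relaxation factor $r$ is nonzero and the penalty is large. We prove that, after an arbitrarily small random perturbation of the kernels, almost surely any eighteen consecutive residuals give a Hölder bound, uniform on bounded sets, on the smallest stationarity error among those iterates. The first two blocks may be arbitrary proper lower semicontinuous functions, and longer windows give every Hölder exponent below one. Scalar examples show that the result fails for $r=0$, for quadratic kernels, and for exponent one. For a sparse reconstruction model with quadratic kernels, we prove a linear estimate with fading memory under an injectivity condition, again for $r\ne0$ and large penalty.

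**Keywords.** Stopping criterion, Peaceman–Rachford splitting method, Three-block nonconvex and nonseparable optimization, Bregman distance, Generic observability.

## 1. Introduction

Let $f$ and $g$ be proper lower semicontinuous functions on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, let $h$ and $l$ be differentiable, and let $b\in\mathbb R^m$. We consider

$$\min\ f(x)+g(y)+h(z)+l(x,y,z)\qquad\text{s.t.}\quad Ax+By+Cz=b. \tag{1.1}$$

Extending [15], Zhao and Lan [14] proposed the following method for (1.1), called 3-GBPRSM:

$$\begin{cases}
x^k\in\arg\min_x\{f(x)+Q_1^k(x)\},\\
\Lambda^{k-\frac12}=\Lambda^{k-1}-r\beta(Ax^k+By^{k-1}+Cz^{k-1}-b),\\
y^k\in\arg\min_y\{g(y)+Q_2^k(y)\},\\
z^k\in\arg\min_z\{h(z)+Q_3^k(z)\},\\
\Lambda^k=\Lambda^{k-\frac12}-s\beta(Ax^k+By^k+Cz^k-b).
\end{cases}\tag{1.2}$$

Here $\beta>0$, $r,s\in\mathbb R$, and

$$\begin{aligned}
Q_1^k(x)&=\langle\nabla_xl(x^{k-1},y^{k-1},z^{k-1})-A^\top\Lambda^{k-1},x\rangle+\tfrac\beta2\|Ax+By^{k-1}+Cz^{k-1}-b\|^2+\triangle_{\phi_1}(x,x^{k-1}),\\
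Q_2^k(y)&=\langle\nabla_yl(x^{k},y^{k-1},z^{k-1})-B^\top\Lambda^{k-\frac12},y\rangle+\tfrac\beta2\|Ax^k+By+Cz^{k-1}-b\|^2+\triangle_{\phi_2}(y,y^{k-1}),\\
Q_3^k(z)&=\langle\nabla_zl(x^{k},y^{k},z^{k-1})-C^\top\Lambda^{k-\frac12},z\rangle+\tfrac\beta2\|Ax^k+By^k+Cz-b\|^2+\triangle_{\phi_3}(z,z^{k-1}),
\end{aligned}$$

where $\triangle_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$ is the Bregman distance of the kernel $\phi$.

The experiments in [14] terminate when the feasibility residual

$$\rho^k=Ax^k+By^k+Cz^k-b$$

is small, and no other quantity is tested. The competitor there is the linear Bregman alternating direction method of multipliers (ADMM) of Chao et al. [5], which has no intermediate multiplier update. At iteration 60, in all ten instances of [14, Table 1], the competitor's residual is more than five times smaller, yet its objective value is larger. This leads to our question: *what does a small feasibility residual certify, and how does the answer depend on $r$ and on the kernels?*

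The usual ADMM test combines a primal and a dual residual [4, Section 3.3]. Bartels and Milicevic [2] showed numerically that either one alone can mislead. Nonconvex convergence proofs [7, 12, 13] bound the multiplier increments, and hence the residual, by the primal steps. We need an inequality in the opposite direction. With two blocks, the residual taken between the two primal steps is the Douglas–Rachford fixed-point residual, which does measure stationarity [11]. With three blocks, the $m$ numbers in $\rho^k$ must account for the motion of both $x$ and $y$. We know of no earlier certificate of this kind for (1.1).

We treat the question as one of observability. Finitely many outputs of a smooth system generically determine its state, by the work of Aeyels [1], Takens [10] and Sauer et al. [9]. We borrow from Hunt and Kaloshin [6] the use of coverings and the Borel–Cantelli lemma to obtain Hölder estimates. These theorems do not apply directly, because (1.2) can be set-valued and discontinuous, and its output $\rho^k$ is prescribed.

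Our contributions are as follows.

- Under Assumption 3.1, which includes rank conditions and $r\neq0$, and with randomized kernels, almost surely $p^2+2$ consecutive residuals bound the best stationarity error in their window. The bound holds on bounded sets, for every integer $p\ge4$ and every Hölder exponent below $1-3/p$ (Theorem 3.6). The window and the exponent do not depend on the dimensions, and no Kurdyka–Łojasiewicz property is used.
- The intermediate update and the nonquadratic Bregman distance are both needed. No fixed kernels work for all problems, and exponent one is impossible in general (Theorem 3.8).
- For the sparse model of [14] with quadratic kernels, we prove a linear estimate with fading memory when $A$ is injective on the iterates, $r\ne0$ and $\beta$ is large. It can fail for $r=0$ (Theorem 4.2).

Section 2 collects the tools. Section 3 proves the certificate and shows its limits. Section 4 treats sparse signal reconstruction, and Section 5 concludes.

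## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $d(u,\mathbb S)$ for the distance to a set, and $\partial$ for the limiting subdifferential.

**Definition 2.1.** Fix a smooth function $\chi$ supported in $(-1,1)^n$ and equal to $1$ near $[-\frac12,\frac12]^n$. Let $\theta_{j,q}$, for $j\ge1$ and $q\in\mathbb Z^n$, be independent and uniform on $[-1,1]^n$. Set

$$\psi(u)=\sum_{j\ge1}j^{-2}4^{-j}\sum_{q\in\mathbb Z^n}\langle\theta_{j,q},2^ju-q\rangle\,\chi(2^ju-q).$$

A *randomized kernel* is a function $\phi=\bar\phi+\tau\psi$, where $\bar\phi$ is a fixed function with Lipschitz gradient and $\tau>0$.

At each point, at most $2^n$ terms of level $j$ are active, and their first and second derivatives are $O(j^{-2})$. Hence $\psi$ is $C^2$, with deterministic bounds on $\nabla\psi$ and $\nabla^2\psi$. For small $\tau$, every realization of $\phi$ therefore has nearly the same convexity and smoothness constants as $\bar\phi$.

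**Definition 2.2.** The $x$-block is *finitely branched* if $\phi_1$ is fixed and the graph of

$$t\mapsto\arg\min_x\{f(x)+\tfrac\beta2\|Ax\|^2+\phi_1(x)-\langle t,x\rangle\}$$

is a finite union of sets on each of which $x$ is a Lipschitz function of $t$. The definition for the $y$-block is analogous.

One branch suffices if $f$ is convex and $\phi_1$ is strongly convex. For general $f$ we use Minty's parametrization [8].

**Lemma 2.3.** *Let $f$ be proper. Suppose that $x$ minimizes $f+Q$ and $x'$ minimizes $f+Q'$, where $\nabla Q$ and $\nabla Q'$ are $\mu$-Lipschitz and $\mu>0$. Put $\xi=-\nabla Q(x)$ and $u=\xi+2\mu x$, and define $\xi',u'$ likewise. Then*

$$\mu\|x-x'\|\le\|u-u'\|,\qquad\|\xi-\xi'\|\le3\|u-u'\|.$$

*Proof.* Minimality gives $f(x')\ge f(x)+\langle\xi,x'-x\rangle-\frac\mu2\|x'-x\|^2$, and the same with the points exchanged. Adding the two inequalities yields $\langle u-u',x-x'\rangle\ge\mu\|x-x'\|^2$. Both estimates follow. □

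The next lemma is an elementary analogue of local nondeterminism [3].

**Lemma 2.4.** *For a randomized kernel $\phi$ on $\mathbb R^n$ there is a constant $K$ with the following property. Let $u^k,v^k\in\mathbb R^n$ $(0\le k\le N)$ be deterministic, $J\subseteq\{0,\dots,N\}$, $0<\varepsilon\le\frac12$ and $M>0$. For $k\in J$, let $d_k\in[\varepsilon,1]$ satisfy $\|u^k-u^i\|\ge d_k$ for all $i<k$. Then*

$$\mathbb P\big(\|\nabla\phi(u^k)-v^k\|\le M\varepsilon\ \text{ for all }k\in J\big)\le\prod_{k\in J}\Big(\frac{KM\varepsilon\log^2(1/\varepsilon)}{d_k}\Big)^n.$$

*Proof.* For $k\in J$, let $j_k\ge1$ be the least integer with $2\sqrt n\,2^{-j_k}\le d_k$. Then

$$\tau j_k^{-2}2^{-j_k}\ge \frac{d_k}{K\log^2(1/\varepsilon)}.$$

Choose $q_k$ with $2^{j_k}u^k-q_k\in[-\frac12,\frac12]^n$. The corresponding term of $\psi$ is supported in an open cube that contains $u^k$ and no $u^i$ with $i<k$. In particular, the selected coefficients $\theta_{j_k,q_k}$ are distinct.

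Condition on all other coefficients. Then $(\nabla\phi(u^k))_{k\in J}$ is an affine function of the selected ones. Its matrix is block triangular, with diagonal blocks $\tau j_k^{-2}2^{-j_k}I$. The selected coefficients have joint density at most $2^{-n|J|}$, and the target set has volume at most $(2M\varepsilon)^{n|J|}$. A change of variables finishes the proof. □

## 3. Residual Analysis

Write $\omega=(x,y,z)$ and $\imath=(\omega,\Lambda)$. The augmented Lagrangian is $\mathcal L_\beta=F+S$, where

$$\begin{aligned}
F(\omega)&=f(x)+g(y)+h(z),\\
S(\imath)&=l(\omega)-\langle\Lambda,Ax+By+Cz-b\rangle+\tfrac\beta2\|Ax+By+Cz-b\|^2.
\end{aligned}$$

Its critical points are the Karush–Kuhn–Tucker points of (1.1). The step length and the stationarity error are

$$\delta_k=\|\omega^k-\omega^{k-1}\|,\qquad\mathcal E_k=d(0,\partial\mathcal L_\beta(\imath^k)).$$

**Assumption 3.1.**

(i) *$f$ and $g$ are proper and lower semicontinuous. The gradients $\nabla h$, $\nabla l$ and $\nabla\phi_i$ are Lipschitz, with constants $L_h$, $L_l$ and $L_{\phi_i}$.*

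(ii) *$C$ is invertible. There are sets $X,Y$ and a constant $a>0$ such that $\|A(x-x')\|\ge a\|x-x'\|$ on $X$ and $\|B(y-y')\|\ge a\|y-y'\|$ on $Y$.*

(iii) *The three kernels are $\sigma$-strongly convex, with $\sigma>L_l$.*

(iv) *$r\ne0$ and $|r|\beta a>2\|C^{-1}\|L_l$. If $r>0$, then also*

$$r\beta(\sigma-L_l)>2\|C^{-1}\|^2(L_h+2L_l+2L_{\phi_3})^2.$$

If $A$ and $B$ have full column rank, $X$ and $Y$ can be the whole spaces. There is no condition on $s$. For randomized kernels we require the assumption for every realization, with common constants. This holds for small $\tau$ whenever the unperturbed kernels satisfy the assumption.

A *segment of length $N$* is a list $\imath^0,\dots,\imath^N$ satisfying (1.2), with any choice of minimizers, such that $x^k\in X$ and $y^k\in Y$ throughout. Below, $K$ denotes constants that may change from line to line. They may depend on the data, the parameters, $N$, and the radius $R$ once it is introduced. They do not depend on the segment or on the realization of the kernels.

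**Lemma 3.2.** *Under Assumption 3.1(i), for $k\ge1$,*

$$\|\imath^k-\imath^{k-1}\|+\mathcal E_k\le K(\delta_k+\|\rho^k\|).\tag{3.1}$$

*Moreover, the vectors*

$$I^k=r\beta C^\top Ax^k+\nabla h(z^k)+\nabla_zl(x^k,y^k,z^{k-1})+\nabla\phi_3(z^k)-\nabla\phi_3(z^{k-1})$$

*satisfy*

$$I^{k+1}-I^k=-\beta C^\top\big(\rho^{k+1}-(1-r-s)\rho^k\big).\tag{3.2}$$

*Proof.* By (1.2), both multiplier increments in step $k$ are bounded by $K(\delta_k+\|\rho^k\|)$. Put $Q^k(\omega)=Q_1^k(x)+Q_2^k(y)+Q_3^k(z)$. Since $\omega^k$ minimizes $F+Q^k$,

$$\big(\nabla_\omega S(\imath^k)-\nabla Q^k(\omega^k),\,-\rho^k\big)\in\partial\mathcal L_\beta(\imath^k).$$

Lipschitz continuity of the gradients now gives (3.1).

The optimality condition for $z^k$ reads

$$I^k=C^\top\big(\Lambda^{k-\frac12}+r\beta Ax^k-\beta\rho^k\big).\tag{3.3}$$

The multiplier updates give

$$\Lambda^{k+\frac12}-\Lambda^{k-\frac12}=-(r+s)\beta\rho^k-r\beta A(x^{k+1}-x^k).\tag{3.4}$$

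Together these imply (3.2). □

Thus $I^k$ is almost conserved while the residuals are small.

**Remark 3.3.** Assumption 3.1 is compatible with the residuals tending to zero. By (3.2),

$$\|\rho^{k+1}-(1-r-s)\rho^k+rA(x^{k+1}-x^k)\|\le\frac c\beta(\delta_k+\delta_{k+1}),\tag{3.5}$$

where $c$ is independent of $\beta,\phi_1,\phi_2$. Let $0<r+s<2$. Then the partial sums of the last two terms in (3.6) below are at most a constant plus

$$c'\beta\sum\|A(x^k-x^{k-1})\|^2+c'\beta^{-1}\sum\delta_k^2,$$

with $c'$ also independent of $\beta,\phi_1,\phi_2$. The primal decrease absorbs these sums if $\beta$ is large and the modulus of $\phi_1$ is a large multiple of $\beta$. The usual descent argument then gives $\rho^k\to0$ on bounded runs. We do not use this fact below.

The next lemma shows that, while the residuals are small, a pair of consecutive $z$-iterates can nearly recur only if the method has nearly stopped.

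**Lemma 3.4.** *Let Assumption 3.1 hold, and consider a segment of length $N$ with $\|\rho^k\|\le\varepsilon$ for all $k$. For $1\le i<j\le N$, put*

$$\eta=\varepsilon+\|z^i-z^j\|+\|z^{i-1}-z^{j-1}\|.$$

*Then $\delta_k\le K\eta$ for $i<k\le j$.*

*Proof.* First, let $U=\|A(x^i-x^j)\|$. The residual bounds give $\|B(y^i-y^j)\|\le U+K\eta$. By (3.2), $\|I^i-I^j\|\le K\varepsilon$, so

$$|r|\beta U\le\frac{2\|C^{-1}\|L_l}{a}\,U+K\eta.$$

Assumption 3.1(iv) yields $U\le K\eta$. The vector $\Lambda^k+r\beta Ax^k$ changes by $-r\beta\rho^{k-1}-s\beta\rho^k$ in step $k$. Hence

$$\|\imath^i-\imath^j\|\le K\eta.$$

Secondly, follow $S$ through the five updates in (1.2). The descent lemma for $l$ and the strong convexity of the kernels give

$$\begin{aligned}
S(\imath^k)-S(\imath^{k-1})\le{}&Q^k(\omega^k)-Q^k(\omega^{k-1})-\frac{\sigma-L_l}2\delta_k^2\\
&+r\beta\|\tilde\rho^k\|^2+s\beta\|\rho^k\|^2,
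\end{aligned}\tag{3.6}$$

where $\tilde\rho^k=\rho^{k-1}+A(x^k-x^{k-1})$.

For $i+2\le k\le j$, compare the minimizer $\omega^k$ of $F+Q^k$ with $\omega^{k-1}$. For $k=i+1$, compare it with $\omega^j$. On summation the finite values of $F$ cancel, leaving

$$\sum_{k=i+1}^j\big[Q^k(\omega^k)-Q^k(\omega^{k-1})\big]\le Q^{i+1}(\omega^j)-Q^{i+1}(\omega^i).$$

The definitions give $\nabla_\Lambda S(\imath^i)=-\rho^i$ and

$$\|\nabla Q^{i+1}(\omega^i)-\nabla_\omega S(\imath^i)\|\le K(\delta_{i+1}+\varepsilon).$$

Both $Q^{i+1}$ and $S$ have Lipschitz gradients. Expanding them at $\imath^i$, we obtain

$$Q^{i+1}(\omega^j)-Q^{i+1}(\omega^i)-\big[S(\imath^j)-S(\imath^i)\big]\le K\eta(\delta_{i+1}+\eta).$$

Put $T=(\sum_{k=i+1}^j\delta_k^2)^{1/2}$. Summing (3.6) now shows that

$$\frac{\sigma-L_l}2T^2\le r\beta\sum_{k=i+1}^j\|\tilde\rho^k\|^2+K\eta(T+\eta).\tag{3.7}$$

Finally, if $r<0$, the sum in (3.7) can be dropped. If $r>0$, the bound $\|I^k-I^{k-1}\|\le K\varepsilon$ gives

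$$r\beta\|\tilde\rho^k\|\le\|C^{-1}\|\big[(L_h+L_l+L_{\phi_3})\delta_k+(L_l+L_{\phi_3})\|z^{k-1}-z^{k-2}\|\big]+K\varepsilon.$$

The last norm is at most $\delta_{k-1}$ for $k\ge i+2$, and at most $\delta_j+\eta$ for $k=i+1$. By Minkowski's inequality,

$$r\beta\Big(\sum_{k=i+1}^j\|\tilde\rho^k\|^2\Big)^{1/2}\le\|C^{-1}\|(L_h+2L_l+2L_{\phi_3})T+K\eta.$$

In both cases, (3.7) and Assumption 3.1(iv) give $T^2\le K\eta(T+\eta)$. Therefore $T\le K\eta$. □

We say that the kernels are *in general position* if $\phi_3$ is randomized, each of the first two blocks either has a randomized kernel or is finitely branched, and the randomizations are independent. Randomizing all three kernels achieves this for arbitrary $f$ and $g$.

Call an index $k\ge1$ *$\eta$-fresh* if $\|z^k-z^i\|>\eta$ for all $i<k$.

**Lemma 3.5.** *Let Assumption 3.1 hold, with kernels in general position. Fix $N,p,R$, and let $0<\varepsilon\le\frac12$ and $\varepsilon\le\eta\le1$. Outside an event of probability at most*

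$$K\,(1+\log(1/\varepsilon))^K\,\varepsilon^{-3m}(\varepsilon/\eta)^{mp},\tag{3.8}$$

*every segment of length $N$ with $\|\imath^k\|\le R$ and $\|\rho^k\|\le\varepsilon$ for all $k$ has fewer than $p$ indices that are $\eta$-fresh. Here $K$ is independent of $\varepsilon$ and $\eta$.*

*Proof.* Consider a segment that satisfies these bounds and has at least $p$ fresh indices. Its *record* is the list $(\imath^k,v_1^k,v_2^k,v_3^k)_{k=0}^N$, where

$$v_1^k=\nabla\phi_1(x^k),\qquad v_2^k=\nabla\phi_2(y^k),\qquad v_3^k=\nabla\phi_3(z^k).$$

The set of records arising from *all* realizations of the kernels is bounded and deterministic. We partition it into classes of diameter at most $K\varepsilon$, and then bound the probability that each class occurs. Suppose first that all three kernels are randomized.

*Step 1: types.* For $k\ge1$, let $x^{i(k)}$ be a nearest point to $x^k$ among $x^0,\dots,x^{k-1}$. Let $d_1^k$ be the largest member of $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$ not exceeding $\max\{\varepsilon,\|x^k-x^{i(k)}\|\}$. Then $\|x^k-x^{i(k)}\|\le Kd_1^k$. If $d_1^k>\varepsilon$, every earlier point is at distance at least $d_1^k$ from $x^k$.

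Define $d_2^k$ in the same way from the $y$-iterates, and set $d_1^0=d_2^0=1$. These numbers and the nearest indices form the *type* of the record. There are at most $K(1+\log(1/\varepsilon))^{2N}$ types. For a fixed type, put

$$W=\prod_{k=0}^N(d_1^k/\varepsilon)^{n_1}(d_2^k/\varepsilon)^{n_2}.$$

*Step 2: each type needs at most $K\varepsilon^{-4m}W$ classes.* Sort the records by the cubes of side $\varepsilon$ that contain

$$Ax^0,\quad By^0,\quad\Lambda^0,\quad v_3^0,\quad v_1^0,\quad v_2^0.$$

This produces at most $K\varepsilon^{-4m-n_1-n_2}$ classes. By Assumption 3.1(ii) and $\|\rho^0\|\le\varepsilon$, every entry of index $0$ varies by at most $K\varepsilon$ within a class.

Suppose that all entries of index below $k$ vary by at most $K\varepsilon$ within a class. Then so does

$$t=v_1^{k-1}-\nabla_xl(\omega^{k-1})+A^\top\Lambda^{k-1}-\beta A^\top(By^{k-1}+Cz^{k-1}-b).$$

Put $\mu=\beta\|A\|^2+L_{\phi_1}$ and

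$$\xi=-\nabla Q_1^k(x^k)=t-\beta A^\top Ax^k-v_1^k,\qquad u=\xi+2\mu x^k.$$

Replacing $(x^k,v_1^k)$ by $(x^{i(k)},v_1^{i(k)})$ changes this expression for $u$ by at most $Kd_1^k$. Hence $u$ stays in a ball of radius $Kd_1^k$ throughout the class. Sort the class by the cube of side $\varepsilon$ containing $u$. This gives at most $K(d_1^k/\varepsilon)^{n_1}$ subclasses. By Lemma 2.3, $x^k$ and $\xi$ vary by at most $K\varepsilon$ in each subclass. So do $v_1^k$ and $\Lambda^{k-\frac12}$.

The same argument controls $(y^k,v_2^k)$, at the cost of a factor $K(d_2^k/\varepsilon)^{n_2}$. No further splitting is needed. Up to $K\varepsilon$, the bound $\|\rho^k\|\le\varepsilon$ determines $z^k$, the multiplier update determines $\Lambda^k$, and (3.3) determines $v_3^k$. Induction on $k$ proves the count.

*Step 3: probability of one class.* Fix a representative record in the class, marked by hats. Suppose that the actual kernels produce a record in this class. Lipschitz continuity gives, for every $k$,

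$$\|\nabla\phi_1(\hat x^k)-\hat v_1^k\|+\|\nabla\phi_2(\hat y^k)-\hat v_2^k\|+\|\nabla\phi_3(\hat z^k)-\hat v_3^k\|\le K\varepsilon.$$

Apply Lemma 2.4 to $\phi_1$ and $\phi_2$ at the indices where $d_1^k>\varepsilon$ and $d_2^k>\varepsilon$, respectively. Apply it to $\phi_3$ at index $0$ with $d_0=1$, and at $p$ fresh indices of the representative with $d_k=\eta$. By independence, the displayed event has probability at most

$$K(1+\log(1/\varepsilon))^K\,W^{-1}\varepsilon^m(\varepsilon/\eta)^{mp}.$$

Summing over classes and types cancels $W$ and gives (3.8).

If the $x$-block is finitely branched, sort in Step 2 by the branch containing $(t,x^k)$. This costs a bounded factor, and $v_1^k$ is determined by $x^k$, also for $k=0$. The factors belonging to this block are then omitted from both $W$ and Step 3. The same applies to the $y$-block. □

**Theorem 3.6.** (Residual certificate) *Let Assumption 3.1 hold, with kernels in general position. Almost surely, the following is true. For every integer $p\ge4$, every $0<\alpha<1-3/p$ and every $R>0$, there is $K_*<\infty$ such that each segment of length $N=p^2+1$ with $\|\imath^k\|\le R$ for all $k$ satisfies*

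$$\min_{1\le k\le N}(\delta_k+\mathcal E_k)\le K_*\max_{0\le k\le N}\|\rho^k\|^\alpha.\tag{3.9}$$

*The constant $K_*$ may depend on the realization. In particular, if eighteen consecutive residuals of a segment vanish, one of the corresponding iterates is a critical point of $\mathcal L_\beta$.*

*Proof.* The residuals are bounded when $\|\imath^k\|\le R$. It therefore suffices to treat rational $\alpha$ and integer $R$, so we may fix $p,\alpha,R$.

Apply Lemma 3.5 with $\varepsilon_t=2^{-t}$ and $\eta_t=\varepsilon_t^\alpha$. The exceptional probabilities are at most

$$K(1+t)^K2^{-tm(p(1-\alpha)-3)},$$

which is summable in $t$. By the Borel–Cantelli lemma, almost surely there is $t_0$ such that none of the exceptional events occurs for $t\ge t_0$.

Consider a segment with $\varepsilon:=\max_k\|\rho^k\|\le\varepsilon_t$ for some $t\ge t_0$. Call $z^0$ and the $\eta_t$-fresh points *centers*. There are at most $p$ centers. By induction on $k$, each $z^k$ lies within $k\eta_t$ of a center, and we label it by such a center.

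The $p^2+1$ pairs $(z^{k-1},z^k)$ carry at most $p^2$ different pairs of labels. So there are $1\le i<j\le N$ with

$$\|z^i-z^j\|+\|z^{i-1}-z^{j-1}\|\le4N\eta_t.$$

Lemma 3.4 and (3.1) give $\min_k(\delta_k+\mathcal E_k)\le K\eta_t$.

If $0<\varepsilon\le\varepsilon_{t_0}$, choose $t$ with $\varepsilon_t/2<\varepsilon\le\varepsilon_t$. If $\varepsilon=0$, let $t\to\infty$. If $\varepsilon>\varepsilon_{t_0}$, the left side of (3.9) is bounded by (3.1), and it suffices to enlarge $K_*$. The last assertion is the case $p=4$. □

**Corollary 3.7.** *In Theorem 3.6, suppose also that $f,g,h$ are convex, while $l$ may be nonconvex. Then (3.9) holds with $\delta_N+\mathcal E_N$ on the left. Consequently, almost surely, every bounded run with $x^k\in X$, $y^k\in Y$ and $\sum_k\|\rho^k\|^\alpha<\infty$ for some $\alpha\in(0,1)$ has finite length and converges to a critical point.*

*Proof.* The subproblems are strongly convex, so one iteration is a Lipschitz map of $\imath$. Hence $\|\imath^N-\imath^{N-1}\|\le K\|\imath^k-\imath^{k-1}\|$ for $1\le k\le N$, and (3.1) gives the first claim.

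For the second, take $p>3/(1-\alpha)$ and sum over all windows. The limit is critical because $\mathcal E_k\to0$ and convex subdifferentials have closed graphs. □

We now show which ingredients are needed. Call a segment or run *silent* if all its residuals vanish and none of its iterates is critical. A silent segment contradicts (3.9) for every $\alpha>0$.

**Theorem 3.8.** (Limits of the certificate) *Consider scalar problems with $A=B=C=1$, $b=0$ and $h=l=0$, and strongly convex kernels with Lipschitz derivatives.*

(i) *Let $r=0$, $\beta>0$ and $0<\sigma\le L$. There are convex $f,g$ with a bounded infinite run that is silent for every $s$ and all $\sigma$-strongly convex kernels with $L$-Lipschitz derivatives.*

(ii) *Let $f=g=|\cdot|$, and let $\phi_2,\phi_3$ be quadratic. For all $r,s,\beta$ there are silent segments of every length.*

(iii) *For any fixed kernels and any $r,s,\beta,N$, there are $f,g$ with a silent segment of length $N$.*

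(iv) *There are convex $f,g$ such that, for all $r,s,\beta,N$ and all $C^2$ kernels, (3.9) fails on the unit ball for $\alpha=1$. For $C^3$ kernels it fails for every $\alpha>\frac12$.*

*Proof.* All the subproblems below are strongly convex, so their optimality conditions determine the run.

(i) Put $t=\sigma/(\beta+L)$. Let $f=g$ be the even convex function with $f(0)=0$ and slope $(\beta+L)(t^{k-1}-t^k)$ on $(t^k,t^{k-1})$, for $k\in\mathbb Z$. Then

$$\partial f(t^k)=(t^{k-1}-t^k)\,[\sigma,\beta+L].$$

This interval contains both

$$\beta(t^{k-1}-t^k)+\phi_1'(t^{k-1})-\phi_1'(t^k)\quad\text{and}\quad\phi_2'(-t^k)-\phi_2'(-t^{k-1}).$$

These are the $x$- and $y$-optimality conditions for $\imath^k=(t^k,-t^k,0,0)$, and the remaining updates hold trivially. No iterate is critical, since $0\notin\partial f(t^k)$.

(ii) Put $\mu_i=\phi_i''$ for $i=2,3$, and $v=1/(\beta+\mu_2+\mu_3)$. For $u>Nv$, let

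$$\imath^k=(0,\ u-kv,\ -u+kv,\ \mu_3v),\qquad0\le k\le N.\tag{3.10}$$

Both multiplier increments vanish. The three optimality conditions are

$$\mu_3v\in[-1,1],\qquad1-(\mu_3+\beta+\mu_2)v=0,\qquad-\Lambda^k+\mu_3v=0,$$

and all of them hold. No iterate is critical, since $\partial_z\mathcal L_\beta(\imath^k)=-\mu_3v\ne0$.

(iii) Let $f$ be the indicator function of $\{0\}$. Define $z^k$ by $z^0=0$ and $\phi_3'(z^k)=\phi_3'(z^{k-1})+1$. Set $\imath^k=(0,-z^k,z^k,1)$ and $G(y)=\frac\beta2y^2+\phi_2(y)$.

The $y$-subproblem minimizes $g(y)+G(y)-\gamma_ky$, where $\gamma_k=1+G'(y^{k-1})$. Both $y^k$ and $\gamma_k$ are strictly decreasing. So there is a strongly convex differentiable $\Psi$ with $\Psi'(y^k)=\gamma_k$ for $1\le k\le N$. Take $g=\Psi-G$ on $[y^N,y^0]$ and $g=+\infty$ elsewhere. All updates hold, and $\partial_z\mathcal L_\beta(\imath^k)=-1$.

(iv) Let $f=|\cdot|$, and let $g$ be even and convex with $g'(y)=\exp(-1/y)$ for $y>0$. For small $u>0$, use (3.10) with

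$$\mu_2=\phi_2''(u),\qquad\mu_3=\phi_3''(-u),\qquad v=\frac{g'(u)}{\beta+\mu_2+\mu_3}.$$

This list satisfies the $x$-condition and the multiplier updates exactly. As $u\to0$,

$$g'(u-kv)-g'(u)=O(v^2/u^2)=O(v^2\log^2(1/v)).$$

Hence the $y$- and $z$-conditions hold up to an error $o(v)$ for $C^2$ kernels, and $O(v^2\log^2(1/v))$ for $C^3$ kernels.

By strong convexity and induction over the $N$ steps, the true run from $\imath^0$ differs from (3.10) by at most a constant times this error. Its residuals obey the same bound. On the other hand,

$$\mathcal E_k\ge|-\Lambda^k+\beta\rho^k|=\mu_3v+o(v),$$

and $\mu_3$ is bounded away from zero. Letting $u\to0$ proves both claims. □

## 4. An Application to Sparse Signal Reconstruction

The model used in [5, 14] is

$$\min\ e\sum_i|x_i|^{1/2}+\tfrac12\|y\|^2+\tfrac12\|D_1x+D_2y+z\|^2\qquad\text{s.t.}\quad Ax+By+z=b,\tag{4.1}$$

where $e>0$. Closed-form updates are obtained with the quadratic kernels

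$$\phi_1(x)=\tfrac12x^\top(\mu_1I-\beta A^\top A)x,\quad\phi_2(y)=\tfrac12y^\top(\mu_2I-\beta B^\top B)y,\quad\phi_3(z)=\tfrac{\mu_3}2\|z\|^2,\tag{4.2}$$

where all $\mu_i>0$, $\mu_1\ge\beta\|A\|^2$ and $\mu_2\ge\beta\|B\|^2$.

The condition on $A$ in Assumption 3.1(ii) allows wide matrices. If every $2\kappa$ columns of $A$ are independent, $X$ can be the set of $\kappa$-sparse vectors.

**Corollary 4.1.** *For (4.1), keep $\phi_1,\phi_2$ as in (4.2) and randomize only $\phi_3$. If Assumption 3.1 holds, then so does the conclusion of Theorem 3.6. The $x$-update remains half shrinkage.*

*Proof.* The $y$-block has one branch. The $x$-subproblem separates into scalar problems

$$\min_u\ e|u|^{1/2}+\tfrac{\mu_1}2u^2-tu.$$

A positive minimizer satisfies $t=\mu_1u+\frac e2u^{-1/2}$, and comparison with zero gives $u^{3/2}\ge e/\mu_1$. On this range $dt/du\ge\frac34\mu_1$. Negative minimizers are symmetric. Thus each sign pattern defines a Lipschitz branch. □

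The strong convexity of (4.1) in $y$ also gives a certificate without randomization, in which the finite window is replaced by a fading memory.

**Theorem 4.2.** (Quadratic kernels) *Consider (4.1) with the kernels (4.2).*

(i) *Suppose that $B\ne0$ and that $\|A(x-x')\|\ge a\|x-x'\|$ on $X$, with $a>0$. Fix $r\ne0$ and $\mu_3>0$. There is $\beta_0$ such that, for all $\beta\ge\beta_0$, all $s$ and all $\mu_1,\mu_2$ as in (4.2), there are $K$ and $q\in(0,1)$ for which every run with $x^k\in X$ satisfies*

$$\delta_k+\mathcal E_k\le K\Big(q^k\delta_1+\sum_{i=0}^kq^{k-i}\|\rho^i\|\Big),\qquad k\ge1.\tag{4.3}$$

(ii) *Let $r=0$, $\mu_3=1$, $A=B=D_1=D_2=1$ and $b=0$. Whatever $\beta,s,\mu_1,\mu_2$ are, no $K$ and $q\in(0,1)$ make (4.3) valid for all runs.*

*Proof.* (i) Put $E_1=D_1-A$, $E_2=D_2-B$, $u_k=x^k-x^{k-1}$ and $v_k=y^k-y^{k-1}$. Write $\approx$ for equality up to a fixed linear function of $\rho^k$ and $\rho^{k-1}$. Then $z^k-z^{k-1}\approx-Au_k-Bv_k$, and the $z$-optimality condition becomes

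$$\Lambda^{k-\frac12}\approx b+E_1x^k+E_2y^k+(1-\mu_3)(Au_k+Bv_k).\tag{4.4}$$

Substituting this into the $y$-optimality condition gives

$$Mw_k+Hy^k+E_2^\top(b+E_1x^k)\approx0,\tag{4.5}$$

where

$$\begin{aligned}
H&=I+E_2^\top E_2,&M&=\mu_2I-D_2^\top E_2+(\mu_3-1)B^\top B,\\
w_k&=v_k+Zu_k,&Z&=M^{-1}\big(D_2^\top+(\beta+\mu_3-1)B^\top\big)A.
\end{aligned}$$

Since $\mu_2\ge\beta\|B\|^2$, for large $\beta$ we have $M^{-1}=\mu_2^{-1}I+O(\mu_2^{-2})$. Hence $\|Z\|$ is bounded independently of $\beta$ and $\mu_2$. Also, the symmetric part of $M^{-1}H$ is at least $\vartheta I$, where $\vartheta=1/(2\mu_2)$.

For $k\ge2$, let $\varrho_k=\|\rho^k\|+\|\rho^{k-1}\|+\|\rho^{k-2}\|$. Subtracting consecutive instances of (4.5) yields

$$(I+M^{-1}H)w_k=w_{k-1}+M^{-1}(HZ-E_2^\top E_1)u_k+O(\varrho_k).$$

Thus, for some $c\ge1$ independent of $\beta$ and $\mu_2$,

$$(1+\vartheta)\|w_k\|\le\|w_{k-1}\|+c\vartheta\|u_k\|+K\varrho_k.\tag{4.6}$$

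Next, subtract consecutive instances of (4.4) and use (3.4). This gives

$$|r|\beta a\|u_k\|\le c'\big(\|u_k\|+\|w_k\|+\|u_{k-1}\|+\|w_{k-1}\|\big)+K\varrho_k,$$

with $c'$ independent of $\beta$ and $\mu_2$. For large $\beta$ it follows that

$$8c\|u_k\|\le\|w_k\|+\|w_{k-1}\|+\|u_{k-1}\|+K\varrho_k.\tag{4.7}$$

Adding $\vartheta/4$ times (4.7) to (4.6), we obtain

$$V_k:=\Big(1+\frac{3\vartheta}4\Big)\|w_k\|+c\vartheta\|u_k\|\le\Big(1+\frac\vartheta4\Big)\|w_{k-1}\|+\frac\vartheta4\|u_{k-1}\|+K\varrho_k.$$

So $V_k\le qV_{k-1}+K\varrho_k$, with $q=(4+\vartheta)/(4+3\vartheta)\in(\frac13,1)$. Moreover,

$$V_1\le K\delta_1,\qquad\delta_k\le K(V_k+\|\rho^k\|+\|\rho^{k-1}\|).$$

Iterating the recursion and using (3.1) proves (4.3).

(ii) The $z$-optimality condition is $(1+\beta)\rho^k=\Lambda^{k-1}$. Starting from $(t,0,-t,0)$, all residuals and multipliers therefore vanish. The $x$-step minimizes $e|x|^{1/2}+\frac{\mu_1}2(x-x^{k-1})^2$.

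Fix $k$ and let $t\to\infty$. Comparison with the previous iterate shows that the first $k$ steps in $x$ are $O(t^{1/4})$. The optimality condition then gives

$$\sqrt t\,|x^k-x^{k-1}|\to\frac{e}{2\mu_1}.$$

The first increments of $y$ and $z$ are fixed multiples of $x^1-x^0$, so $\delta_1=O(t^{-1/2})$. Now (4.3) would imply $e/(2\mu_1)\le K'q^k$ for every $k$, with $K'$ independent of $k$. This is impossible. □

**Remark 4.3.** By (3.5), when $r=0$ the primal steps enter the residual only with a factor of order $1/\beta$. When $r\ne0$, the step $A(x^k-x^{k-1})$ enters with the factor $r$. A common residual tolerance therefore need not represent a common accuracy for the two methods. This is consistent with the pattern in [14, Table 1]. We have not repeated that experiment, whose values of $r$ and $s$ are not reported.

## 5. Concluding Remarks

Under Assumption 3.1 and with kernels in general position, a fixed number of feasibility residuals almost surely certifies the stationarity of one iterate in their window. The two distinguishing features of 3-GBPRSM play separate roles. The randomized Bregman term makes continued motion of $z$ visible in the residual. The intermediate multiplier update prevents $x$ and $y$ from moving in ways that cancel in the constraint.

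The constant in (3.9) is not explicit, and the randomized kernels are a theoretical device. Theorem 3.6 thus identifies what the residual determines, but it does not prescribe a numerical tolerance. The following questions remain open.

(a) What is the shortest window that works in every dimension? We do not claim that eighteen is optimal.

(b) Does a window of length $O((1-\alpha)^{-1})$ suffice for exponent $\alpha$, in place of our $O((1-\alpha)^{-2})$?

(c) Does a dimension-free window exist for coordinatewise separable randomized kernels?
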